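\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PT}{P_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{A Fourth-Root Law \\ For Windows in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stream learning algorithms usually see their data through time windows, whereas concept drift is usually modeled per time point. The two descriptions are known to determine each other if all window distributions are given exactly. To carry results on learning from one to the other, however, one needs to know whether finitely many window samples can replace the time-stamped stream. In this work, we answer this question in the distribution-free setting. We give an exact formula for the information lost by any finite set of windows, for every process with continuous data and every stream length $n$. For every smoothly drifting process, the loss can be made negligible if and only if the number of windows grows faster than $n^{1/4}$. A linear-time algorithm attains this bound. For analytic drift, grouping the data after seeing the entire stream does not improve it, and additional window data lowers the threshold only if the process is a mixture of finitely many of its own states.
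\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistical learning theory is built on i.i.d.\ samples. Data that is collected over time rarely has this form, because its distribution changes. This is known as \emph{concept drift}~\cite{gama}. The usual practical response is to cut the stream into windows and to treat each window as an ordinary dataset. The usual theoretical response is to assign a distribution to each time point and to treat time as a further feature~\cite{dawidd}.

Hinder, Vaquet, Komnick, and Hammer~\cite{wds} asked whether these two points of view agree, with the aim of making classical learning theory available for streams. They introduced windowed distribution systems and proved that a drifting process can be recovered from the system it induces. Their theorem takes the exact distributions of all windows as its input. An algorithm has finitely many windows and a finite sample from each. Whether it can do everything that is possible with time stamps is a different question, and the transfer of guarantees depends on this one.

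To settle it, we ask how well the time-stamped stream can be generated from the window samples. This is Le Cam's comparison of experiments~\cite{lecam}, and it covers all tasks with bounded loss at once. We obtain three results.
\begin{enumerate}
\item The loss of information has an exact formula (\cref{thm:exact}). Given enough data, windows reproduce the convex hull of their distributions and nothing else. This identifies the processes for which the equivalence of \cite{wds} carries over to samples (\cref{cor:dom}).
\item For every smoothly drifting process, a stream of length $n$ can be replaced by $K$ unordered windows if and only if $K\gg n^{1/4}$ (\cref{thm:law}). Windows may thus contain almost $n^{3/4}$ points. The usual argument that a window is nearly stationary stops at $n^{1/2}$ points.
\item For analytic drift, no adaptive way of grouping the data does better. Unlimited window data either reduces the number of windows to a constant or leaves it at $n^{1/4}$, and we determine which case occurs (\cref{thm:robust}).
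\end{enumerate}

We first recall the setup and the related work (\cref{sec:prelim}). We then define the loss (\cref{sec:model}), compute it (\cref{sec:exact}), and derive the number of windows (\cref{sec:law}). The algorithm follows in \cref{sec:algo}, examples in \cref{sec:ex}, and a conclusion in \cref{sec:concl}. The proofs are collected in \cref{sec:proofs}.

\section{Preliminary Notes: Streams and Their Comparison}
\label{sec:prelim}

Let the data space $\X$ be standard Borel and let $\T=[0,1]$. Class labels, if present, are part of the data point.

\begin{definition}[Distribution Process, Window, Stream~\cite{dawidd,wds}]
A \emph{distribution process} consists of a distribution $\PT$ on $\T$ and a Markov kernel $\D_t$ from $\T$ to $\X$. We identify it with its \emph{holistic distribution} $\D$, the law of $(X,T)$ for $T\sim\PT$ and $X\sim\D_T$. It has \emph{drift} if $\D_t$ is not $\PT$-almost surely constant. A \emph{window} is a Borel set $W$ with $\PT(W)>0$, and $\D_W$ is the law of $X$ given $T\in W$. The family of all $\D_W$ is the induced \emph{windowed distribution system (WDS)}. A \emph{stream} of length $n$ is an i.i.d.\ sample $(X_i,T_i)_{i\le n}$ from $\D$.
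\end{definition}

The order of arrival is given by the $T_i$. The index $i$ carries no information about it. Throughout, we assume \emph{continuous data}, i.e., that the overall distribution $\D_\T$ has no atoms. One continuously distributed feature suffices for this.

We write $P\phi=\int\phi\d P$. We compare distributions by their affinity $\A(P,Q)=\int\sqrt{\mathrm{d}P\d Q}$ and their Hellinger distance $H=\sqrt{1-\A}$. The affinity is jointly concave and multiplicative over products. It controls the total variation distance by
\begin{align}
H^2\le \TV\le\sqrt{1-\A^2}\le\sqrt2\,H. \label{eq:tv}
\end{align}

That the choice of windows affects what can be said about drift has recently been stressed in~\cite{dilemma}. The closest mathematical results come from the asymptotic equivalence of statistical models. Carter~\cite{carter} and Mariucci~\cite{mariucci} undo the binning of a sample from a smooth univariate density by redistributing the points with triangular kernels. Our algorithm adapts this idea. Sharp rates for Le Cam distances are known for density estimation versus white noise~\cite{ray} and for enlarging a sample~\cite{axelrod}. The duality behind \cref{thm:exact} is the classical case of the argument by which Berta and Tomamichel~\cite{berta} show that the fidelity of recovery is multiplicative. That positive approximation schemes stop improving at second order goes back to Korovkin~\cite{korovkin}. To our knowledge, neither the loss caused by windowing a stream nor the necessary number of windows has been determined before.

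\section{A Sample-Based Comparison of Windows and Time Points}
\label{sec:main}

\subsection{A Formal Model of the Information in Windows}
\label{sec:model}

We have to specify 1)~what a window-based algorithm sees, and 2)~what it means that this is as good as the stream. For the first point, we consider three variants.

\begin{definition}[Windowed Stream, WDS Sample, Adaptive Grouping]
A \emph{view} with $K$ windows is one of the following.
\begin{enumerate}
\item A \emph{windowed stream} is $(X_i,L_i)_{i\le n}$, where the windows $W_1,\dots,W_K$ partition $\T$ and the tag $L_i$ is defined by $T_i\in W_{L_i}$.
\item A \emph{WDS sample} consists of $N\ge n$ independent points from each of $\D_{W_1},\dots,\D_{W_K}$, tagged by their window. The windows are arbitrary and may overlap.
\item An \emph{adaptive grouping} is $(X_i,L_i)_{i\le n}$, where $L\in\{1,\dots,K\}^n$ is any measurable function of the entire stream.
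\end{enumerate}
\end{definition}

A windowed stream amounts to $K$ unordered datasets. Given their sizes, these are independent i.i.d.\ samples from the $\D_{W_k}$, so classical theory applies to them. Overlapping sliding windows are covered as well, since $K$ intervals cut $\T$ into at most $2K+1$ pieces. A WDS sample is the finite version of the model in \cite{wds}, with as much data as desired. Adaptive groupings include windows whose boundaries are set by a drift detector such as ADWIN~\cite{adwin}. They also allow $n$ bits of further side information at the price of doubling $K$.

For the second point, the data distribution must be unknown, since otherwise a stream could be generated without looking at any data. As usual in learning theory, we ask for guarantees that do not depend on its shape.

\begin{definition}[Relabeling, Reconstruction, Loss]
A \emph{relabeling} is a Borel injection $\sigma:\X\to\X$. We write $\D^\sigma$ for the law of $(\sigma(X),T)$. A \emph{reconstruction} is a Markov kernel $M$ from the view to $(\X\times\T)^n$. Let $P^M_\sigma$ be the law of its output if the underlying process is $\D^\sigma$. The \emph{loss} of the view is
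\begin{align*}
\Delta=\inf_M\,\sup_\sigma\; H\big(P^M_\sigma,\,(\D^\sigma)^n\big).
\end{align*}
\end{definition}

This is Le Cam's deficiency, measured in Hellinger distance. If $\Delta<\varepsilon$, any procedure for time-stamped data can be run on the reconstructed stream. By \cref{eq:tv}, its risk under any $[0,1]$-valued loss function changes by at most $\sqrt2\varepsilon$. If $\Delta$ is close to 1, the view cannot replace the stream.

The reconstruction is allowed to know $\D$ up to relabeling, and the windows may be tailored to $\D$. This makes our lower bounds stronger: they hold for every class of processes that contains $\D$ and is closed under relabeling. The algorithm in \cref{sec:algo} does not use such knowledge.

\subsection{Connection to the Time-Stamped Stream}
\label{sec:exact}

For measures $\nu=(\nu_1,\dots,\nu_K)$ on $\T$ of total mass 1, let
\begin{align*}
\D_\nu=\sum_{k=1}^K\D_{W_k}\otimes\nu_k .
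\end{align*}
This is the law obtained by taking a point from a window and giving it a random new time stamp. The first theorem shows that no reconstruction can do better than this. It requires no regularity of the process.

\begin{theorem}
\label{thm:exact}
For every distribution process and every $n$, the following hold.
\begin{enumerate}
\item The loss of a windowed stream satisfies $\Delta^2=1-\rho^n$, where
\begin{align*}
\rho=\sup\big\{\A(\D_\nu,\D)\;\big|\;\nu_k(\T)=\PT(W_k)\text{ for all }k\big\}.
\end{align*}
\item For every $N\ge n$, the loss of a WDS sample satisfies $\Delta^2=1-\bar\rho^{\,n}$, where
\begin{align*}
\bar\rho^{\,2}=\int\;\max_{Q\in\conv\{\D_{W_1},\dots,\D_{W_K}\}}\A(Q,\D_t)^2\d\PT(t).
\end{align*}
\end{enumerate}
If the windows form a partition, then $\rho\le\bar\rho$.
\end{theorem}

The loss is therefore governed by how far the states $\D_t$ lie outside the convex hull of the window distributions. Recall that there is no drift if and only if $\D=\D_\T\otimes\PT$~\cite{dawidd}. Replacing equality by absolute continuity gives the sample version of the equivalence in \cite{wds}.

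\begin{corollary}
\label{cor:dom}
If $\D\ll\D_\T\otimes\PT$, then for every $n$ there are windowed streams with arbitrarily small loss. Otherwise, there is a $q<1$ such that $\Delta^2\ge1-q^n$ for all windowed streams and all WDS samples, whatever the windows and $N$.
\end{corollary}

\subsection{The Number of Windows}
\label{sec:law}

From now on, $\PT$ is uniform. For atomless $\PT$, this means that we measure time by the expected fraction of data that has arrived.

\begin{definition}[Smooth, Analytic, and Gradual Processes]
A process is \emph{smooth} if $\D_t=u_t^2\,\mu$ for a $\sigma$-finite measure $\mu$ and a measurable $u\ge0$ such that each $t\mapsto u_t(x)$ has an absolutely continuous derivative and
\begin{align*}
R=\|\dot u\|_{L^2(\mu\otimes\PT)}+\|\ddot u\|_{L^2(\mu\otimes\PT)}<\infty .
\end{align*}
A smooth process is \emph{analytic} if, for every bounded measurable $\psi$, the map $t\mapsto\D_t\psi$ extends analytically to a neighborhood of $[0,1]$. A process is \emph{gradual} if there are $t_1,\dots,t_r$ such that $\D_t\in\conv\{\D_{t_1},\dots,\D_{t_r}\}$ for all $t$.
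\end{definition}

These conditions concern the dependence on time only. The densities need not be bounded, positive, or regular in $x$, and the dimension of the data plays no role.

\begin{theorem}
\label{thm:law}
Let $\D$ be smooth and have drift, and let $\Delta_{n,K}$ be the infimum of the losses of all windowed streams with $K$ windows. There is a $c=c(\D)>0$ such that for all $n$ and $K$
\begin{align*}
1-\exp\left(-c\,\frac{n}{K^4}\right)\;\le\;\Delta_{n,K}^2\;\le\;(56R)^2\,\frac{n}{K^4}.
\end{align*}
In particular, $\Delta_{n,K}\to0$ if and only if $K/n^{1/4}\to\infty$, and $\Delta_{n,K}\to1$ if and only if $K/n^{1/4}\to0$.
\end{theorem}

The exponent is the same for each individual process, and further derivatives do not improve it. One might still hope to do better by adapting the windows to the stream or by collecting more data.

\begin{theorem}
\label{thm:robust}
Let $\D$ be analytic and have drift. There is a $c=c(\D)>0$ such that the following hold for all $n$ and $K$.
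\begin{enumerate}
\item Every adaptive grouping has $\Delta^2\ge1-\exp(-cn/K^4)$.
\item If $\D$ is not gradual, every WDS sample has $\Delta^2\ge1-\exp(-cn/K^4)$, however large $N$ is.
\item If $\D$ is gradual with $r$ states, there are WDS samples with $r$ windows and arbitrarily small loss.
\end{enumerate}
\end{theorem}

The upper bound of \cref{thm:law} also applies to these two views, so the lower bounds are sharp. The first one can be read as a statement about memory. If the data points are kept, their time stamps require $\frac14\log_2n$ bits each, to leading order, and plain windows are an optimal way to store them.

\section{A Reconstruction Algorithm}
\label{sec:algo}

The obvious reconstruction treats each window as stationary and draws time stamps uniformly within it. For a smooth drifting process, this needs $K\gg n^{1/2}$ (see \cref{sec:prooflaw}). To do better, we let some points cross into the adjacent window, in such a way that the first-order error cancels.

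Let $\tau(s)=3s^2-2s^3$ and $t_k=\tau(k/K)$. We use the windows $W_k=(t_{k-1},t_k]$, with $0$ added to $W_1$. Their lengths $h_k$ are at most $3/(2K)$ and shrink towards both ends of $\T$. For $1\le j<K$, set $r_j=\frac12\min(h_j,h_{j+1})$.

\begin{algorithm}[h]
\caption{Reconstruction of time stamps}
\label{algo}
\begin{algorithmic}[1]
\Function{Restamp}{$(X_i,L_i)_{i\le n}$}
\For{$i=1,\dots,n$}
\State draw $\hat T_i$ uniformly from $W_{L_i}$
\If{$|\hat T_i-t_j|<r_j$ for an endpoint $t_j\notin\{0,1\}$ of $W_{L_i}$}
\State with probability $\frac12(1-|\hat T_i-t_j|/r_j)$ set $\hat T_i\gets2t_j-\hat T_i$
\EndIf
\EndFor
\State\Return $(X_i,\hat T_i)_{i\le n}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:algo}
For every smooth process, the law of the output of \cref{algo} is within Hellinger distance $56R\sqrt n/K^2$ of $\D^n$.
\end{proposition}

The algorithm does not inspect the data points. It can run on the stream with a delay of one window. It also extends to the most common model of drift, in which the data points are independent and each has its own distribution~\cite{gama}.

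\begin{corollary}
\label{cor:gama}
Let $\D$ be smooth, $\eta>0$, and $N=\lceil(1+\eta)n\rceil$. Let $X_i\sim\D_{i/N}$, $i\le N$, be independent, and suppose $n^{1/4}\ll K\le n^{1/3}$. There is a procedure, independent of $\D$, that receives only the unordered batches $\{X_i\mid i/N\in W_k\}$ and returns a sequence whose law is within total variation $o(1)$ of $\D_{1/n}\otimes\dots\otimes\D_{n/n}$.
\end{corollary}

\section{Examples}
\label{sec:ex}

\cref{tab} lists the resulting thresholds for common types of drift.

\begin{table}[h]
\centering
\caption{Threshold on the number of windows for replacing a stream of length $n$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Drift & Windowed stream & WDS sample\\
\midrule
Abrupt or recurring, finitely many states & bounded & bounded\\
Analytic and gradual & $n^{1/4}$ & bounded\\
Analytic, not gradual & $n^{1/4}$ & $n^{1/4}$\\
Moving noise-free decision boundary & $n$ & $n$\\
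Noise-free regression with moving slope & impossible & impossible\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Smooth Drift}

For $P\ne Q$, the process $\D_t=\frac{3-2t}{4}P+\frac{1+2t}{4}Q$ is analytic and gradual. Non-degenerate Gaussians with analytic parameter paths form an analytic process. If it has drift, it is not gradual, since distinct Gaussians are linearly independent.

The shorter windows at the ends of $\T$ are needed. Let $\D_t=\mathcal N(t,1)$ and take $K$ intervals of equal length. The function $g(t)=\D_t((0,\infty))$ is concave with $g'\ge1/5$. Hence every mixture of window distributions gives $(0,\infty)$ probability at most $g(1-\frac1{2K})$. For $t\ge1-\frac1{4K}$, its total variation distance from $\D_t$ is thus at least $\frac1{20K}$. \cref{thm:exact} and \cref{eq:tv} give $1-\bar\rho^{\,2}\ge\frac{1}{1600K^3}$, so equal windows require $K\gg n^{1/3}$.

\subsection{Non-Smooth Drift}

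If $\D_t$ takes finitely many values, we can use its level sets as windows and obtain $\rho=1$.

Next, let $\D_t$ be the law of $(Z,\1[Z>t])$ with $Z$ uniform on $[0,1]$. Then $\A(\D_s,\D_t)=1-|s-t|$, so equal windows give $\rho\ge1-1/K$ by concavity. Conversely, let $c_k=\E[T\mid T\in W_k]$. By Cauchy--Schwarz, $\A(Q,\D_t)^2$ is at most the mass that $Q$ gives to the points labeled correctly by the threshold $t$. For a mixture of window distributions, this mass is at most $1-\min_k|c_k-t|$. Hence $\bar\rho^{\,2}\le1-\frac1{4K}$, and the threshold is of order $n$.

Finally, let $\D_t$ be the law of $(Z,tZ)$. Each $\D_t$ lives on a line that is a $\D_\T$-null set, so $\bar\rho=0$. The WDS determines this process~\cite{wds}, and yet every WDS sample has loss $\Delta=1$, already for $n=1$.

\section{Concluding Remarks and Future Work}
\label{sec:concl}

We compared the window-based and the time-point-based description of a stream on the level of samples. For smooth drift, a stream of length $n$ can be replaced, for all bounded tasks at once, by slightly more than $n^{1/4}$ ordinary i.i.d.\ datasets. Guarantees and impossibility results then transfer between the two settings. Below this number the equivalence fails for every smooth drifting process.

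Our lower bounds concern distribution-free procedures and the totality of all tasks. For a single task, or for a known parametric family, fewer windows may suffice. We also leave open which thresholds occur for WDS samples of processes that are smooth but not analytic.

\begin{thebibliography}{99}
\bibitem{axelrod} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
\bibitem{bernis} F.~Bernis. Integral inequalities with applications to nonlinear degenerate parabolic equations. In \emph{Nonlinear Problems in Applied Mathematics}. SIAM, 1996.
\bibitem{berta} M.~Berta and M.~Tomamichel. The fidelity of recovery is multiplicative. arXiv:1502.07973, 2015.
\bibitem{adwin} A.~Bifet and R.~Gavald\`a. Learning from time-changing data with adaptive windowing. In \emph{SDM}, pages 443--448, 2007.
\bibitem{carter} A.~V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 30(3):708--730, 2002.
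\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem{gama} J.~Gama, I.~\v{Z}liobait\.{e}, A.~Bifet, M.~Pechenizkiy, and A.~Bouchachia. A survey on concept drift adaptation. \emph{ACM Comput. Surv.}, 46(4), 2014.
\bibitem{dilemma} B.~Gower-Winter, M.~Groen, and G.~Krempl. The window dilemma: Why concept drift detection is ill-posed. arXiv:2602.06456, 2026.
\bibitem{han} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{dawidd} F.~Hinder, A.~Artelt, and B.~Hammer. Towards non-parametric drift detection via dynamic adapting window independence drift detection (DAWIDD). In \emph{ICML}, pages 4249--4259, 2020.
\bibitem{wds} F.~Hinder, V.~Vaquet, D.~Komnick, and B.~Hammer. An algorithm-centered approach to model streaming data. arXiv:2412.09118, 2024.
\bibitem{klee} V.~L. Klee. Extremal structure of convex sets. II. \emph{Math. Z.}, 69:90--104, 1958.
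\bibitem{korovkin} P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem{lecam} L.~Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{mariucci} E.~Mariucci. Asymptotic equivalence for density estimation and Gaussian white noise: An extension. arXiv:1503.05019, 2015.
\bibitem{ray} K.~Ray and J.~Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824, 2016.
\bibitem{shannon} C.~E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE Nat. Conv. Rec.}, 4:142--163, 1959.
\end{thebibliography}

\newpage
\section{Proofs}
\label{sec:proofs}

Since $\D_\T$ has no atoms, $\X$ is uncountable and hence Borel isomorphic to $[0,1)$. All our notions are invariant under such isomorphisms, so we assume $\X=[0,1)$.

\subsection{Proof of \cref{thm:exact} and \cref{cor:dom}}

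We first show that a reconstruction can only select observed points and stamp them without regard to their values.

A \emph{test} is a function $\phi:\X\times\T\to(0,\infty)$ that is continuous in $t$ and constant in $x$ on the dyadic intervals of some level. Tests are bounded and bounded away from 0. Every view consists of data points $X_1,\dots,X_{N'}$ and tags $L$, where $N'=n$ or $N'=NK$. A \emph{blind rule} has a random seed $U$ that is independent of the sample. As a function of $(L,U)$, it selects distinct indices $i_1,\dots,i_n$ and times $\hat T_1,\dots,\hat T_n$. In the case of adaptive groupings, it also chooses $L\in\{1,\dots,K\}^n$, as a function of $(T_1,\dots,T_n,U)$.

\begin{lemma}
\label{lem:blind}
Let $\phi$ be a test and $b=\D(1/\phi)$. If every blind rule satisfies $\E\prod_{j}\phi(X_{i_j},\hat T_j)\le a^n$, then $1-\Delta^2\le(ab)^{n/2}$.
\end{lemma}
\begin{proof}
Fix a reconstruction $M$ and let $m$ be a large power of 2. All limits refer to $m\to\infty$. Divide $\X$ into $m$ equal intervals, called cells, and also into $m^2$ equal intervals, called slots. Draw a relabeling $\sigma$ as follows. Assign distinct slots to the cells uniformly at random. Shift each cell cyclically by an independent uniform amount and map it affinely onto its slot.

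Let $G_\sigma$ be the set of streams $(y_j,t_j)_{j\le n}$ whose data points lie in distinct occupied slots. Put $\Phi_\sigma=\prod_j\phi(\sigma^{-1}(y_j),t_j)$ on $G_\sigma$ and $\Phi_\sigma=0$ elsewhere. As $\D_\T$ has no atoms, $(\D^\sigma)^n(G_\sigma^C)=o(1)$, and this probability does not depend on $\sigma$. Cauchy--Schwarz on $G_\sigma$ and on its complement gives
\begin{align*}
\A\big(P^M_\sigma,(\D^\sigma)^n\big)\le\sqrt{P^M_\sigma\Phi_\sigma\cdot b^n}+o(1).
\end{align*}
It therefore suffices to show $\E_\sigma P^M_\sigma\Phi_\sigma\le a^n+o(1)$.

Draw the sample from $\D$, independently of $\sigma$, and let $Y_i=\sigma(X_i)$ be the observed points. The event $F$ that the $X_i$ lie in distinct cells has probability $1-o(1)$. Given any sample in $F$, the vector $Y$ is uniform on the tuples whose entries lie in distinct slots. Let $Y'=Y$ on $F$, and let $Y'$ be a fresh tuple with this distribution otherwise. Then $Y'$ is independent of the sample.

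Now condition on a sample in $F$, on $Y$, and on the output of $M$. The remaining occupied slots are then a uniformly random subset of the unobserved slots. So the probability that some output point lies in an occupied but unobserved slot is at most $n/m$. Outside this event, $\Phi_\sigma\ne0$ requires the output points to lie in the slots of distinct $Y_{i_1},\dots,Y_{i_n}$. In that case $\Phi_\sigma=\prod_j\phi(X_{i_j},\hat T_j)$, because $\phi$ is constant on cells.

Run $M$, and the grouping if there is one, on $Y'$ instead of $Y$. Read off the indices $i_j$ in the same way, taking $i_j=j$ if this is not possible. This is a blind rule, whose seed consists of $Y'$ and the randomness of $M$. Since $\Phi_\sigma$ is bounded uniformly in $m$, the claim follows.
\end{proof}

The proof also provides a task that separates the view from the stream: for random $\sigma$, return a stream with $\Phi_\sigma\ge(a/b)^{n/2}$. By Markov's inequality, the true stream fails with probability at most $(ab)^{n/2}+o(1)$. Every procedure based on the view succeeds with probability at most $(ab)^{n/2}+o(1)$.

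\begin{proof}[Proof of \cref{thm:exact}]
For a windowed stream, let $\M$ be the set of all $\nu$ with $\nu_k(\T)=\PT(W_k)$. For a WDS sample, let $\M$ be the set of all $\nu$ of total mass 1. In both cases $\M$ is convex and weakly compact. Put $\rho_*=\sup_{\nu\in\M}\A(\D_\nu,\D)$. We first show $1-\Delta^2=\rho_*^n$.

\emph{Reconstruction.} Let $\nu\in\M$. In a windowed stream, give each point with tag $k$ an independent time from $\nu_k/\nu_k(\T)$. In a WDS sample, draw $n$ independent pairs $(k,t)$ from $\nu$, and each time return an unused point of window $k$ with time $t$. The output has law $((\D_\nu)^\sigma)^n$. Relabelings preserve affinities, so $1-\Delta^2\ge\rho_*^n$.

\emph{Converse.} For distributions $P,Q$ on $\X\times\T$ we have
\begin{align*}
\A(P,Q)=\inf_{\phi\text{ test}}\tfrac12\big(P\phi+Q(1/\phi)\big).
\end{align*}
Indeed, let $p,q$ be densities. Then $p\phi+q/\phi\ge2\sqrt{pq}$ for all $\phi>0$. If $\phi$ is $\sqrt{q/p}$ clipped to $[\varepsilon,1/\varepsilon]$, then $p\phi+q/\phi\le2\sqrt{pq}+\varepsilon(p+q)$. This function is an $L^1(P+Q)$-limit of tests with values in the same interval.

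The function $\frac12(\D_\nu\phi+\D(1/\phi))$ is affine and continuous in $\nu$ on a compact convex set, and convex in $\phi$ on a convex set. By the minimax theorem~\cite{fan}, the supremum over $\nu$ and the infimum over $\phi$ commute. So for every $\varepsilon>0$ there is a test with $\frac12(a+b)\le\rho_*+\varepsilon$, where $a=\max_{\nu\in\M}\D_\nu\phi$ and $b=\D(1/\phi)$.

Let $a_k=\max_t\D_{W_k}\phi(\cdot,t)$. Then $a=\sum_k\PT(W_k)a_k$ for a windowed stream and $a=\max_ka_k$ for a WDS sample. Given $(L,U)$, the $X_i$ are independent with laws $\D_{W_{L_i}}$. Hence every blind rule satisfies
\begin{align*}
\E\prod_j\phi(X_{i_j},\hat T_j)\le\E\prod_ja_{L_{i_j}}\le a^n .
\end{align*}
For a windowed stream, the last step uses that every index is selected once and that the tags are i.i.d. \cref{lem:blind} now gives $1-\Delta^2\le(\rho_*+\varepsilon)^n$.

\emph{The convex hull.} It remains to compute $\rho_*$ for WDS samples. Let $\alpha(t)$ be the maximum of $\A(Q,\D_t)$ over the convex hull. The parts of the $\nu_k$ that are singular to $\PT$ do not contribute to $\A(\D_\nu,\D)$. Write the remaining parts as $w(t)q_k(t)\d\PT(t)$, with a probability vector $q(t)$ and $\int w\d\PT\le1$. Then
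\begin{align*}
\A(\D_\nu,\D)=\int\sqrt{w(t)}\;\A\Big(\sum_kq_k(t)\D_{W_k},\D_t\Big)\d\PT(t)\le\Big(\int\alpha^2\d\PT\Big)^{1/2}.
\end{align*}
If the right-hand side is positive, it is approached by taking $w$ proportional to $\alpha^2$ and, for each $t$, the first nearly optimal $q(t)$ in an enumeration of the rational probability vectors. Thus $\rho_*=\bar\rho$. Finally, $\rho\le\bar\rho$ because the second set $\M$ contains the first.
\end{proof}

\begin{proof}[Proof of \cref{cor:dom}]
Suppose $\D$ has a density $p$ with respect to $\D_\T\otimes\PT$. Take the dyadic intervals of one level as windows, merging null intervals into others, and let $\nu_k$ be the restriction of $\PT$ to $W_k$. The density of $\D_\nu$ is the conditional expectation of $p$ given $x$ and the window. By martingale convergence, it tends to $p$ in $L^1$ as the level grows. Hence $\rho\to1$.

Otherwise, there is a $(\D_\T\otimes\PT)$-null set $E$ with $\D(E)>0$. For almost all $t$, the section $E_t$ is null for $\D_\T$ and thus for every mixture $Q$ of window distributions. So $\A(Q,\D_t)^2\le1-\D_t(E_t)$, and $\bar\rho^{\,2}\le1-\D(E)$ for all windows.
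\end{proof}

\subsection{Proof of \cref{prop:algo}}

\begin{proof}
Let $h=1/K$ and $\omega(t)=t(1-t)$.

\emph{The reconstructed process.} For $1\le k<K$, let $F_k$ be the distribution function of the uniform law on $[t_k-r_k,t_k+r_k]$. Put $F_0=1$, $F_K=0$, and $b_k=F_{k-1}-F_k$. Then $b_k\ge0$, $\sum_kb_k=1$, and $\int b_k=h_k$. \cref{algo} gives a point from $W_k$ a time with density $b_k/h_k$. Its output is therefore an i.i.d.\ sample from the process $\tilde\D$ with uniform time and
\begin{align*}
\tilde\D_t=\int\D_s\d\kappa_t(s),\qquad\kappa_t=\sum_kb_k(t)\operatorname{Unif}(W_k).
\end{align*}

\emph{The mean of $\kappa_t$.} Write it as $t+e(t)$. The function $e$ is piecewise linear with nodes $0$, $1$, and $t_k\pm r_k$. At these nodes, $|e|$ is at most $h_1/2$, $h_K/2$, and $|h_k-h_{k+1}|/2$, respectively. Since $h_1=h_K\le3h^2$ and $|\tau''|\le6$, we get $|e|\le3h^2$.

\emph{The support of $\kappa_t$.} We have $\omega(\tau(s))=s^2(1-s)^2(3-2s)(1+2s)\ge3s^2(1-s)^2$. Hence $\tau'\le\min(3/2,\,4\sqrt{\omega\circ\tau})$. If $t=\tau(s)$, every point in the support of $\kappa_t$ has the form $t'=\tau(s')$ with $|s'-s|\le2h$. Thus
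\begin{align}
|t'-t|\le3h\qquad\text{and}\qquad|t'-t|\le8h\sqrt{\omega(t)}+12h^2. \label{eq:support}
\end{align}
The second bound also holds for the standard deviation $\varsigma(t)$ of $\kappa_t$.

\emph{The error at one data point.} Fix $x$ and write $u(t)=u_t(x)$. The square root of the density of $\tilde\D_t$ at $x$ is $\tilde u(t)=\|u\|_{L^2(\kappa_t)}$. With norms in $L^2[0,1]$, we claim
\begin{align}
\|\tilde u-u\|\le79h^2(\|\dot u\|+\|\ddot u\|). \label{eq:claim}
\end{align}
Replacing $u$ by $u+\varepsilon$ and letting $\varepsilon\to0$, we may assume $u>0$.

Let $l_t$ be the tangent of $u$ at $t$. By \cref{eq:support}, on the support of $\kappa_t$ we have $|u-l_t|\le3h\int_{|s-t|\le3h}|\ddot u(s)|\d s$. By Young's inequality, this bound has norm at most $18h^2\|\ddot u\|$ as a function of $t$. Moreover, $\|l_t\|_{L^2(\kappa_t)}$ is the Euclidean length of the vector $(u+e\dot u,\;\varsigma\dot u)$, evaluated at $t$. Therefore
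\begin{align*}
-3h^2|\dot u|\;\le\;\|l_t\|_{L^2(\kappa_t)}-u
&\le\sqrt{u^2+64h^2\omega\dot u^2}-u+15h^2|\dot u|\\
&\le32h^2\,\frac{\omega\dot u^2}{u}+15h^2|\dot u|.
\end{align*}
To control the quotient, we use a weighted form of an integration by parts known from thin-film equations~\cite{bernis}. As $\omega$ vanishes at 0 and 1,
\begin{align*}
\int\frac{\omega^2\dot u^4}{u^2}=\int\frac{(\omega^2\dot u^3)'}{u}=\int\frac{\omega\dot u^2}{u}\,(2\dot\omega\dot u+3\omega\ddot u).
\end{align*}
Cauchy--Schwarz gives $\|\omega\dot u^2/u\|\le2\|\dot u\|+\frac34\|\ddot u\|$. Adding up, $\|\tilde u-u\|\le h^2(79\|\dot u\|+42\|\ddot u\|)$, which proves \cref{eq:claim}.

Integrating over $x$ yields $H(\tilde\D,\D)\le79Rh^2/\sqrt2\le56Rh^2$. The statement follows from $H(\tilde\D^n,\D^n)^2\le nH(\tilde\D,\D)^2$.
\end{proof}

\subsection{Proof of \cref{thm:law}}
\label{sec:prooflaw}

For a smooth process, $t\mapsto u_t$ is continuously differentiable in $L^2(\mu)$, with $\|\dot u_t\|\le R$. If there is drift, we fix a dyadic interval $B\subset\X$ for which the $C^1$ function $g(t)=\D_t(B)$ is not constant, and we put
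\begin{align*}
\ell(x,t)=(\1_B(x)-g(t))^2\in[0,1].
\end{align*}
If $|g'|\ge c_0>0$ on an interval $I$, then for all $z_1,\dots,z_K$ we have
\begin{align}
\min_k|g(t)-z_k|\ge\frac{c_0|I|}{4K}\quad\text{on a subset of $I$ of measure at least $|I|/2$,} \label{eq:quant}
\end{align}
because each $z_k$ excludes a set of measure at most $|I|/(2K)$.

\begin{proof}[Proof of \cref{thm:law}]
The upper bound is \cref{prop:algo}, as the algorithm commutes with relabelings. For the lower bound, take any partition and let $z_k=\D_{W_k}(B)$. By \cref{eq:quant},
\begin{align*}
\Gamma=\sum_k\int_{W_k}(g(t)-z_k)^2\d t\ge\frac{c_1}{K^2},
\end{align*}
where $c_1>0$ depends only on $\D$. Let $\nu$ satisfy $\nu_k(\T)=\PT(W_k)$. Since the mean minimizes the squared error, the law of total variance gives
\begin{align*}
\D_\nu\ell\ge\sum_k\PT(W_k)z_k(1-z_k)=\D\ell+\Gamma.
\end{align*}
So $\TV(\D_\nu,\D)\ge\Gamma$, and $\rho^2\le1-\Gamma^2$ by \cref{eq:tv}. \cref{thm:exact} yields $1-\Delta^2\le\exp(-n\Gamma^2/2)$.
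\end{proof}

If the new time stamps are drawn uniformly within each window, applying \cref{eq:tv} at each $t$ gives $H(\D_\nu,\D)^2\ge\Gamma/2$. This is why the obvious reconstruction needs $K\gg n^{1/2}$.

\subsection{Proof of \cref{thm:robust}}

We keep $B$, $g$, and $\ell$ from above. Now $g$ is analytic and not constant. The first lemma is a form of Shannon's lower bound on the distortion of a code~\cite{shannon}.

\begin{lemma}
\label{lem:code}
There is a $C=C(\D)\ge2$ with the following property. Let a blind rule for an adaptive grouping give the time $\hat T_i$ to $X_i$. Put $S=\sum_i(g(T_i)-g(\hat T_i))^2$ and $\Lambda=CK^2$. Then $\E e^{-\Lambda S}\le e^{-n}$.
\end{lemma}
\begin{proof}
The derivative $g'$ has finitely many zeros, all of finite order. So $g$ has a finite number $J$ of monotone pieces, and $C_0=\int|g'|^{-\beta}<\infty$ for some $\beta>0$. By substitution, $\int e^{-\lambda(g(t)-z)^2}|g'(t)|\d t\le J\sqrt{\pi/\lambda}$ for all $z$ and all $\lambda>0$.

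Given the seed, the $T_i$ are i.i.d.\ uniform and the vector $\hat T$ takes at most $K^n$ values. Summing over these values gives
\begin{align*}
\E\Big[e^{-\lambda S}\prod_i|g'(T_i)|\Big]\le\big(KJ\sqrt{\pi/\lambda}\big)^n .
\end{align*}
With $\theta=\beta/(1+\beta)$, H\"older's inequality yields
\begin{align*}
\E e^{-\theta\lambda S}\le\Big(\big(KJ\sqrt{\pi/\lambda}\big)^{\theta}\,C_0^{1-\theta}\Big)^n .
\end{align*}
This is at most $e^{-n}$ if $\lambda$ is a sufficiently large multiple of $K^2$.
\end{proof}

The second lemma shows that the convex hull of an analytic process is either a polytope or has a curved piece of boundary.

\begin{lemma}
\label{lem:curved}
Let $\D$ be analytic and not gradual. Then there are $c_0>0$, an interval $I$ of positive length on which $|g'|\ge c_0$, and uniformly bounded functions $\psi_t$, $t\in I$, such that
\begin{align}
\D_s\psi_t-\D_t\psi_t\ge c_0\,(g(s)-g(t))^2\qquad\text{for all }s\in\T,\ t\in I. \label{eq:curved}
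\end{align}
\end{lemma}
\begin{proof}
\emph{The set $Z=\{(s,t)\in\T^2\mid\D_s=\D_t\}$ has finitely many isolated points.} Otherwise, such points accumulate at some $(s_*,t_*)\in Z$. Let $y_*=g(s_*)=g(t_*)$. There are analytic local coordinates $\xi$ at $s_*$ and $\zeta$ at $t_*$, and integers $p,q\ge1$, such that $|g(s)-y_*|=|\xi(s)|^p$ and $|g(t)-y_*|=|\zeta(t)|^q$. Nearby points of $Z$ satisfy $g(s)=g(t)$. They therefore lie on one of the four arcs $(\xi,\zeta)=(\pm v^q,\pm v^p)$, $v\ge0$.

One arc contains infinitely many of the isolated points, at parameters $v_1>v_2>\dots\to0$. Its coordinates are monotone in $v$, so it stays in $\T^2$ for $v\in[0,v_1]$. Along it, each difference $\D_s\psi-\D_t\psi$ is analytic on $[0,v_1]$ and vanishes at all $v_j$. Hence it vanishes identically. So this piece of the arc lies in $Z$, and the points were not isolated.

\emph{An exposed point.} Call a time exceptional if it is 0, 1, a zero of $g'$, or a coordinate of an isolated point of $Z$. There are finitely many exceptional times. The closed convex hull of $\{\D_t\mid t\in\T\}$ in $L^1(\mu)$ is compact. By Klee's theorem~\cite{klee}, a compact convex subset of a normed space is the closed convex hull of its exposed points, i.e., of the points that are the unique minimizer of a continuous linear functional. Such a minimum is attained on the compact curve, so every exposed point is of the form $\D_t$. As $\D$ is not gradual, there are infinitely many of them.

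Choose an exposed point $P$ that is not attained at any exceptional time. There is a bounded $\psi$ such that $f(s)=\D_s\psi\ge0$, with equality exactly if $\D_s=P$. Let $y_0=P(B)$. Since $g$ takes each value finitely often, $f$ has finitely many zeros $s_1,\dots,s_r$.

\emph{The curve near $P$.} On a small compact interval $V$ around $y_0$, the function $g$ has analytic inverses $\gamma_i$ with $\gamma_i(y_0)=s_i$. The point $(s_1,s_i)$ is not isolated in $Z$. So $\D_{\gamma_1(y)}=\D_{\gamma_i(y)}$ for a sequence of values $y\ne y_0$ tending to $y_0$. Hence all $f\circ\gamma_i$ equal one analytic function $F$. It has a strict minimum at $y_0$, so after shrinking $V$ we have $F''>0$ on $V\setminus\{y_0\}$. On $O=\bigcup_i\gamma_i(\operatorname{int}V)$ we have $f=F\circ g$. Outside $O$ we have $f\ge\delta$ for some $\delta>0$, by compactness.

Choose a compact interval $I\subset\gamma_1(V)\setminus\{s_1\}$ of positive length, so close to $s_1$ that $F+|F'|\le\delta/2$ on $g(I)$. The derivative $g'$ does not vanish on $I$. For $t\in I$, put $y=g(t)$ and $\psi_t=\psi-F'(y)\1_B$. Then
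\begin{align*}
\D_s\psi_t-\D_t\psi_t=f(s)-F(y)-F'(y)(g(s)-y).
\end{align*}
For $s\notin O$, this is at least $\delta/2\ge\frac\delta2(g(s)-y)^2$. For $s\in O$ and $z=g(s)$, it equals
\begin{align*}
(z-y)^2\int_0^1(1-v)\,F''(y+v(z-y))\d v .
\end{align*}
The integral is continuous and positive on the compact set of pairs $(y,z)\in g(I)\times V$, so it is bounded away from 0. This proves \cref{eq:curved}.
\end{proof}

\begin{proof}[Proof of \cref{thm:robust}]
\emph{Part 1.} Let $\Lambda$ be as in \cref{lem:code}, put $s=1/\Lambda$, and use the test $\phi=e^{-s\ell}$. Write $v(t)=g(t)(1-g(t))$ and $\bar v=\int v=\D\ell$. Hoeffding's lemma states that $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2/8}$ for $Y\in[0,1]$ and real $\lambda$. It gives $b=\D(1/\phi)\le e^{s\bar v+s^2/8}$.

Consider a blind rule. Given all $T_i$ and the seed, the $\hat T_i$ are fixed and the $X_i\sim\D_{T_i}$ are independent. The conditional mean of $\ell(X_i,\hat T_i)$ is $v(T_i)+(g(T_i)-g(\hat T_i))^2$. By Hoeffding's lemma, Cauchy--Schwarz, and Hoeffding's lemma again,
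\begin{align*}
\E\prod_i\phi(X_i,\hat T_i)\le e^{ns^2/8}\,\E e^{-s\sum_iv(T_i)-sS}\le e^{-ns\bar v+3ns^2/8}\,\big(\E e^{-2sS}\big)^{1/2}.
\end{align*}
Since $2s\le\Lambda$, Jensen's inequality and \cref{lem:code} give $\E e^{-2sS}\le e^{-2sn/\Lambda}=e^{-2ns^2}$. So \cref{lem:blind} applies with $a=e^{-s\bar v-5s^2/8}$. As $ab\le e^{-s^2/2}$, we obtain $1-\Delta^2\le\exp(-n/(4C^2K^4))$.

\emph{Part 2.} Let $z_k=\D_{W_k}(B)$. Averaging \cref{eq:curved} over $s\in W_k$ and using Jensen's inequality gives $\D_{W_k}\psi_t-\D_t\psi_t\ge c_0(z_k-g(t))^2$. Hence every mixture $Q$ of window distributions satisfies
\begin{align*}
Q\psi_t-\D_t\psi_t\ge c_0\min_k(z_k-g(t))^2\qquad\text{for all }t\in I.
\end{align*}
The $\psi_t$ are uniformly bounded. So by \cref{eq:quant}, there is a set of times of measure at least $|I|/2$ on which $\TV(Q,\D_t)\ge c_2/K^2$ for all such $Q$, where $c_2=c_2(\D)>0$. By \cref{eq:tv}, $\bar\rho^{\,2}\le1-c_2^2|I|/(2K^4)$. The claim follows from \cref{thm:exact}.

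\emph{Part 3.} Let the windows be intervals that shrink to the $r$ times in the definition of a gradual process. Their distributions converge in total variation to the corresponding states. Hence $\bar\rho\to1$.
\end{proof}

\subsection{Proof of \cref{cor:gama}}

\begin{proof}
We use that $H(\D_s,\D_t)\le R|s-t|$ and that every window has length at least $K^{-2}\ge n^{-2/3}$. The procedure has three steps, each with an error of $o(1)$ in total variation.

\emph{From batches to i.i.d.\ samples.} Put each batch in a uniformly random order. Consider batch $k$, of size $w$. Let $P_1,\dots,P_w$ be the laws of its points and $\bar P$ their average. Any non-negative random variable $Y$ satisfies $\operatorname{Var}(Y^2)\le2(\sup Y-\inf Y)^2\,\E Y^2$. Applying this, for each $x$, to $u_t(x)$ at a random time $t$ of the batch gives
\begin{align*}
V_k:=\frac1w\sum_i\chi^2(P_i\,\|\,\bar P)\le2h_k\int_{W_k}\|\dot u_t\|^2\d t .
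\end{align*}
Given the points already drawn and their indices, the law of the next point is the average of the $r$ remaining $P_i$. These form a uniformly random subset, so the expected $\chi^2$-divergence of this average from $\bar P$ is at most $V_k/r$. By the chain rule, convexity, and $\mathrm{KL}\le\chi^2$, the shuffled batch has Kullback--Leibler divergence at most $V_k(1+\ln N)$ from $\bar P^w$. (Sharper bounds of this kind are given in~\cite{han}.) The sum over $k$ is at most $3R^2(1+\ln N)/K=o(1)$, and Pinsker's inequality applies.

A uniform grid point $i/N\in W_k$ can be coupled with a uniform point of $W_k$ at distance at most $3/N$. So $H(\bar P,\D_{W_k})^2\le9R^2/N^2$, which sums to $o(1)$ over all $N$ points. We may thus treat the batches as independent i.i.d.\ samples from the $\D_{W_k}$.

\emph{From i.i.d.\ samples to a stream.} Let $n'=\lceil(1+\eta/2)n\rceil$ and draw $n'$ independent tags with probabilities $h_k$. Batch $k$ has at least $Nh_k-1$ points, and $nh_k\ge n^{1/3}$. By Chernoff's bound, with probability $1-o(1)$ no tag occurs more often than its batch has points. Attaching an unused point to each tag gives a windowed stream of length $n'$. By \cref{prop:algo}, \cref{algo} turns it into a stream.

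\emph{From a stream to a sequence.} Split $\{1,\dots,n\}$ into consecutive blocks with sizes between $n^{1/4}$ and $3n^{1/4}$. By Chernoff's bound, with probability $1-o(1)$ the following holds for every block $\{a+1,\dots,a+b\}$: at least $b$ points of the stream have their time in $(a/n,(a+b)/n]$. Place the earliest $b$ of them at the positions of the block. Given the times, the placed points are independent, and the point at position $i$ has law $\D_t$ for some $t$ with $|t-i/n|\le3n^{-3/4}$. The squared Hellinger distance to $\bigotimes_i\D_{i/n}$ is therefore at most $9R^2n^{-1/2}$.
\end{proof}

\end{document}
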